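# A Short Proof of the Optimality of Continuous Ramsey-Euler Policies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mitra and Roy (2017) study the concave one sector growth model with i.i.d. shocks, bounded growth, and a technology that is productive near zero under the worst shock. They prove that an interior consumption function is optimal exactly when it solves the Ramsey-Euler equation and is continuous (equivalently, solves it with consumption and investment both increasing in output). This paper gives a short, self-contained proof under the same assumptions. One tangent line inequality for the production function turns the Ramsey-Euler equation into a linear recursive bound on the expected shadow price. That price therefore vanishes geometrically, and optimality follows by telescoping.

**Keywords:** Stochastic growth, Euler equation, shadow prices, transversality condition.

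**JEL Classification:** C6, D9, O41.

## 1 Introduction

In the stochastic growth model of Brock and Mirman (1972), an agent repeatedly divides output between consumption and a risky investment. The first order condition for this choice is the Ramsey-Euler equation, and an interior consumption function that solves it is called a *Ramsey-Euler policy*. Such a policy need not be optimal. The classical test adds a transversality condition, namely that the expected value of investment at shadow prices tends to zero (Mirman and Zilcha 1975). The test is hard to apply when bad shocks can drive output toward zero, where marginal utility may be unbounded.

Mitra and Roy (2017) showed that continuity of the policy can take the place of this test, provided that growth is bounded and the technology is productive near zero under the worst shock. Their proof first shows that investment is monotone, and uses this to bound consumption from below at each date. It then distinguishes two cases, according to the behavior of the policy near zero. The harder case needs a lower bound on the propensity to consume, a bound on expected prices obtained by a utility comparison with an auxiliary path, and a truncation argument.

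The present paper replaces all of these steps by one observation: *whenever realized output is small, the realized marginal product is at least $1/\theta$, for a fixed $\theta<1$.* Whenever output is not small, a continuous interior policy has bounded marginal utility. If $\rho$ is the discount factor and $p_t$ is discounted marginal utility at date $t$, the Ramsey-Euler equation then gives

$$Ep_{t+1}\le \theta\,Ep_t+M\rho^{t+1}$$

for a constant $M$. Hence $Ep_t\to0$, and transversality follows because stocks are bounded. The argument also yields a geometric rate, and it uses no monotonicity of the policy.

Several ingredients come from earlier work. The idea of extracting a drift inequality for marginal utility from the Euler equation is due to Nishimura and Stachurski (2005), who used it to study the stability of a process already known to be optimal; see also Kamihigashi (2007). Here it is applied to the discounted prices of a candidate policy. The sustainable investment level $\delta$ used below plays the part of the constant investment on Mitra and Roy's auxiliary path, although no utility comparison with that path is needed. Their footnote 14 reports a referee's contraction argument for one parametric example, and notes that it does not readily extend to the general model. The concluding telescoping argument is classical (Mirman and Zilcha 1975, Stokey and Lucas 1989).

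Later sufficiency results impose other conditions on the policy. Mitra and Roy (2022) allow unproductive technologies and unbounded growth, and require lower bounds on the propensity to consume. In an income fluctuation problem, Ma, Stachurski and Toda (2020, Proposition 2.2) derive transversality from the first order condition within a class of policies for which $u'(c(y))-u'(y)$ is bounded. Neither kind of condition is assumed here.

Section 2 sets out the model and Section 3 states the theorem. Section 4 proves it, and Section 5 offers closing remarks. The necessity half of the theorem is standard, and Mitra and Roy quote it from the literature. A proof is included in the Appendix so that no implication rests on a citation.

## 2 The Model

The assumptions are those of Mitra and Roy (2017). At each date $t=0,1,\dots$, output $y_t$ is allocated to consumption $c_t$ and investment $x_t$. A shock $r_{t+1}$ is then drawn, and output becomes $y_{t+1}=f(x_t,r_{t+1})$.

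### 2.1 Production

**(R.1)** The shocks $r_1,r_2,\dots$ are i.i.d. Their law $\mu$ has compact support $I\subset\mathbb R$.

**(T.1)** The function $f:\mathbb R_+\times I\to\mathbb R_+$ is Borel measurable in $r$. For each $r$, the function $f(\cdot,r)$ is continuous, strictly increasing and concave, vanishes at $0$, and has a derivative $f'(\cdot,r)>0$ on $\mathbb R_{++}$.

Write $\underline f(k)=\inf_{r\in I}f(k,r)$.

**(T.2)** (i) For some $K>0$, we have $\sup_{r\in I}f(k,r)<k$ whenever $k>K$. (ii) $\lim_{k\downarrow0}\underline f(k)/k>1$.

By (T.1), $f$ and $f'$ are jointly Borel measurable. Put $K(y)=\max\{y,K\}$. Since $f$ increases in $k$, (T.2) gives

$$0<\underline f(k)\le f(k,r)\le K(k)\qquad\text{for all }k>0,\ r\in I. \tag{1}$$

Let $\mathcal F_t=\sigma(r_1,\dots,r_t)$, with $\mathcal F_0$ trivial. A non-negative adapted process $\{y_t,c_t,x_t\}$ is *feasible* from $y\ge0$ if

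$$y_0=y,\qquad c_t+x_t\le y_t,\qquad y_{t+1}=f(x_t,r_{t+1})\qquad\text{for all }t\ge0.$$

By (1), such a process stays in $[0,K(y)]$.

### 2.2 Preferences

**(U.1)** The utility function $u:\mathbb R_{++}\to\mathbb R$ is strictly concave and continuously differentiable, with $u'>0$.

Set $u(0)=\lim_{c\downarrow0}u(c)$, which may be $-\infty$. The discount factor is $\rho\in(0,1)$. No Inada condition is placed on $u$ or $f$.

### 2.3 The Optimization Problem

The *value* of a process feasible from $y$ is

$$E\sum_{t=0}^\infty\rho^tu(c_t)=\lim_{T\to\infty}\sum_{t=0}^T\rho^tEu(c_t)\in[-\infty,\infty). \tag{2}$$

The equality follows from monotone convergence, applied to $u(K(y))-u(c_t)\ge0$. A feasible process is *optimal* if no process feasible from the same stock has a larger value.

### 2.4 The Optimal Consumption Function

A *consumption function* is a map $c:\mathbb R_+\to\mathbb R_+$ with $c(y)\le y$. Its *investment function* is $x(y)=y-c(y)$. From each initial stock it *generates* the process with $c_t=c(y_t)$ and $x_t=x(y_t)$. The function $c$ is *optimal* if this process is feasible and optimal from every initial stock.

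## 3 Main Result

### 3.1 Some Definitions

A consumption function is *interior* if $0<c(y)<y$ for every $y>0$. It is a *Ramsey-Euler policy* if it is interior and

$$u'(c(y))=\rho\int_I u'\big(c(f(x(y),r))\big)\,f'(x(y),r)\,\mu(dr)\qquad\text{for every }y>0. \tag{RE}$$

The process generated by an interior consumption function from a positive stock is strictly positive. Its *shadow prices* are

$$p_t=\rho^tu'(c_t),$$

and the *transversality condition* is $E[p_tx_t]\to0$.

### 3.2 Conditions for Optimality

**Theorem 1** (Mitra and Roy 2017). *Assume (R.1), (T.1), (T.2) and (U.1). For an interior consumption function $c$ with investment function $x$, the following are equivalent:*

*(a) $c$ satisfies (RE) and is continuous;*

*(b) $c$ satisfies (RE), and $c$ and $x$ are non-decreasing on $\mathbb R_+$;*

*(c) $c$ satisfies (RE), and $c$ and $x$ are strictly increasing on $\mathbb R_+$;*

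*(d) $c$ is optimal.*

## 4 Proof of Main Result

The assumptions of Theorem 1 are in force from now on. The substance of the theorem lies in the first of the two lemmas below.

**Lemma 1.** *Let $c$ be a Borel measurable Ramsey-Euler policy such that*

$$\inf_{a\le y\le b}c(y)>0\qquad\text{whenever }0<a\le b<\infty. \tag{L}$$

*Then $Ep_t\to0$ geometrically from every positive initial stock, and $c$ is optimal.*

**Lemma 2.** *If $c$ is interior and optimal, then (RE) holds, and $c$ and $x$ are strictly increasing on $\mathbb R_+$.*

Lemma 2 is the standard necessity result proved in the Appendix. We deduce the theorem first, and then prove Lemma 1.

**Proof of Theorem 1.** Clearly (c) implies (b). Under (b), the increments of $c$ and $x$ over an interval $[y,z]$ are non-negative and add up to $z-y$. So $c$ is Lipschitz, and (a) holds (this observation is Lemma 1 of Mitra and Roy 2017). A continuous interior consumption function is Borel measurable and satisfies (L), so (a) implies (d) by Lemma 1 above. Finally, (d) implies (c) by Lemma 2. ∎

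**Proof of Lemma 1.** Only the zero process is feasible from the stock $0$. So fix $y_0>0$, and let $\{y_t,c_t,x_t\}$ be generated by $c$ from $y_0$. This process is adapted because $c$ is Borel measurable. Since $r_{t+1}$ is independent of $\mathcal F_t$, (RE) gives

$$p_t=E\big[\,p_{t+1}f'(x_t,r_{t+1})\mid\mathcal F_t\,\big]. \tag{3}$$

All variables in (3) are non-negative, so no integrability is presupposed.

*Step 1: Expected prices vanish.* By (T.2)(ii), there are $\delta,\varepsilon>0$ with $\underline f(\delta)\ge\delta+2\varepsilon$. Put $\theta=\delta/(\delta+\varepsilon)<1$. By (L), there is a finite $M>0$ such that $u'(c(y))\le M$ for $\varepsilon\le y\le K(y_0)$.

The concave function $f(\cdot,r_{t+1})$ lies below its tangent at $x_t$. Therefore

$$\delta+2\varepsilon\le f(\delta,r_{t+1})\le y_{t+1}+(\delta-x_t)f'(x_t,r_{t+1})\le y_{t+1}+\delta f'(x_t,r_{t+1}).$$

If $y_{t+1}\le\varepsilon$, this gives $\theta f'(x_t,r_{t+1})\ge1$. If $y_{t+1}>\varepsilon$, then $p_{t+1}\le M\rho^{t+1}$. So on every sample path,

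$$p_{t+1}\le\theta\,p_{t+1}f'(x_t,r_{t+1})+M\rho^{t+1}.$$

Taking expectations and using (3), we obtain

$$Ep_{t+1}\le\theta\,Ep_t+M\rho^{t+1}. \tag{4}$$

With $\lambda=\max\{\theta,\rho\}<1$, induction yields

$$Ep_t\le(p_0+Mt)\lambda^t. \tag{5}$$

Thus every $p_t$ is integrable, and $Ep_t\to0$ geometrically.

*Step 2: Optimality.* Let $\{\hat y_t,\hat c_t,\hat x_t\}$ be any process feasible from $y_0$, and put

$$D_t=E[p_t(\hat y_t-y_t)].$$

Both processes stay in $[0,K(y_0)]$, so $|D_t|\le K(y_0)Ep_t\to0$. Also $D_0=0$. Concavity of $f$ and (3) give

$$D_{t+1}\le E\big[p_{t+1}f'(x_t,r_{t+1})(\hat x_t-x_t)\big]=E[p_t(\hat x_t-x_t)],$$

where the expectations are finite by (3) and (5). Feasibility gives $\hat c_t-c_t\le(\hat y_t-y_t)-(\hat x_t-x_t)$. Hence, by concavity of $u$,

$$\rho^tEu(\hat c_t)\le\rho^tEu(c_t)+E[p_t(\hat c_t-c_t)]\le\rho^tEu(c_t)+D_t-D_{t+1}.$$

These inequalities are valid even if an expected utility equals $-\infty$. Adding them up,

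$$\sum_{t=0}^T\rho^tEu(\hat c_t)\le\sum_{t=0}^T\rho^tEu(c_t)-D_{T+1}.$$

Let $T\to\infty$. By (2), the process generated by $c$ is optimal. ∎

## 5 Conclusion

The sufficiency half of the Mitra-Roy theorem comes down to inequality (4). The proof also gives somewhat more than the theorem states. By (5), the transversality condition holds at an explicit rate:

$$E[p_tx_t]\le K(y_0)(p_0+Mt)\lambda^t.$$

Further, Lemma 1 asks only for measurability where the corresponding result of Mitra and Roy (2017, Lemma 2) asks for monotone investment. For instance, it shows that under the assumptions of Section 2 a Ramsey-Euler policy is optimal if it is lower semicontinuous, or if consumption alone is non-decreasing. Each of these properties implies both measurability and (L).

The two non-optimal policies exhibited by Mitra and Roy (2017) show where the hypotheses matter. In their Example 2, consumption tends to zero as output falls to a positive level, so (L) fails and Step 1 has no constant $M$. In their Example 3, prices do vanish, but (T.2)(i) fails and output is unbounded, so the terminal term in Step 2 need not vanish.

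## 6 Appendix

The following is the usual envelope argument (Mirman and Zilcha 1975, Benveniste and Scheinkman 1979), written out for the assumptions of Section 2.

**Proof of Lemma 2.** For $y>0$, let $V(y)$ be the value of the process generated by $c$ from $y$. By hypothesis, this is the largest value attainable from $y$. It is finite: by (T.2)(ii) some $k\in(0,y)$ has $\underline f(k)>k$, and investing $k$ forever allows consumption of at least $\min\{y-k,\underline f(k)-k\}>0$ at every date.

*Step 1: Consumption is strictly increasing.* From a stock $z>x(y)$, the agent can consume $z-x(y)$, invest $x(y)$, and then copy the process generated from $y$. Therefore

$$V(z)-V(y)\ge u(c(y)+z-y)-u(c(y))\qquad\text{for }z>x(y). \tag{6}$$

In particular, $V$ is strictly increasing. So the consumption processes generated from two distinct positive stocks differ with positive probability at some date. By concavity of $f$, any convex combination of the two consumption and investment plans is feasible from the same combination of the stocks. Strict concavity of $u$ now shows that $V$ is strictly concave.

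Divide (6) by $z-y$ and let $z\to y$ from each side. This gives $V'_-(y)\le u'(c(y))\le V'_+(y)$ for the one-sided derivatives. Concavity gives $V'_+(y)\le V'_-(y)$. So $V$ is differentiable, with

$$V'(y)=u'(c(y)). \tag{7}$$

Both $V'$ and $u'$ are strictly decreasing, so $c$ is strictly increasing on $\mathbb R_{++}$. In particular, $c$ is Borel measurable.

*Step 2: The Ramsey-Euler equation holds, and investment is strictly increasing.* For $k>0$, define

$$W(k)=\rho\int_IV(f(k,r))\,\mu(dr),$$

which is finite by (1). The derivative of the integrand, $V'(f(k,r))f'(k,r)$, is positive and non-increasing in $k$. For $k\ge a>0$ it is at most $V'(\underline f(a))K(a)/a$, by (1) and the inequality $f'(a,r)\le f(a,r)/a$. Dominated convergence therefore gives

$$W'(k)=\rho\int_IV'(f(k,r))f'(k,r)\,\mu(dr), \tag{8}$$

and $W'$ is non-increasing.

For $0<k<y$, consider the process that consumes $y-k$ and invests $k$ at date $0$, and follows $c$ afterwards. It is feasible because $c$ is Borel measurable. By (R.1) and Fubini's theorem, its value is $u(y-k)+W(k)$. The choice $k=x(y)\in(0,y)$ reproduces the optimal process, so it maximizes this expression. The first order condition is

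$$u'(c(y))=W'(x(y)). \tag{9}$$

By (7) and (8), this is (RE). The left side of (9) is strictly decreasing in $y$ and $W'$ is non-increasing, so $x$ is strictly increasing on $\mathbb R_{++}$. Since $c(0)=x(0)=0$ and $c$ is interior, both functions are strictly increasing on $\mathbb R_+$. ∎
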